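\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\DR}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp inner iteration thresholds for the\\ approximate Douglas-Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximate Douglas-Rachford (ApDR) algorithm replaces each projection by warm-started conditional gradient steps with exact line search. We determine how many steps are needed when their number $m_k\geq 3$ at iteration $k$ is prescribed and nondecreasing. If the last inner point is returned, the main sequence converges weakly for every pair of intersecting bounded closed convex sets in every Hilbert space if and only if $\sum m_k^{-1/2}<\infty$. If the inner point with the smallest Frank-Wolfe gap is returned, the exact condition is $\sum m_k^{-1}<\infty$. The counterexamples lie in $\ell^2$. Suppose now that the sets have diameter at most $D$ and that one of them contains a ball of radius $r$ centred in the other. With the second rule, any constant $m>36(D/r)^2$ then gives strong convergence. This order is sharp: for every $m\geq3$ the algorithm cycles on two polytopes in $\R^4$ with $D/r=O(\sqrt m)$. Finally, if the line search is replaced by the stepsize $2/(k+1)$, one step per set drives the distance between the two shadow points to zero at the rate $O(k^{-1/2})$.
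\end{abstract}
{\bf AMS:} 65K05, 90C25, 90C30.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
We consider the problem
\begin{equation}\label{eq:problem}
\mbox{find } x^*\in A\cap B,
\end{equation}
where $A$ and $B$ are bounded, closed and convex subsets of a real Hilbert space $\HH$, $A\cap B\neq\varnothing$, and each set is accessed through a linear optimisation (LO) oracle. The {\it Douglas-Rachford (DR) algorithm} \cite{DR,LM} solves \eqref{eq:problem} with two projections per iteration. D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} proposed to compute these projections by the {\it conditional gradient (CondG) method} \cite{FW}, with exact line search and started at the previous approximate projection. They proved that the resulting {\it approximate Douglas-Rachford (ApDR) algorithm} converges in $\R^n$ when each inner loop runs until a relative error test holds. That test puts no bound on the length of the loop. The complexity of the method and its behaviour in infinite dimension are left open in \cite{DFU}.

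The aim of this paper is to find how much inner work the method needs. We prescribe the number $m_k$ of CondG steps at iteration $k$, which we call the {\it budget}. The inner loop returns either its last point (rule L) or its point with the smallest Frank-Wolfe gap (rule G). The main results are as follows.

For a nondecreasing budget with $m_1\geq3$, the main sequence converges weakly on every instance of \eqref{eq:problem} if and only if
\[
\sum_k m_k^{-1/2}<\infty\quad\mbox{under rule L},\qquad\qquad \sum_k m_k^{-1}<\infty\quad\mbox{under rule G}
\]
(Corollary~\ref{cr:main}). Thus the choice of the returned point moves the critical cost of $k$ iterations from $k^3$ to $k^2$ oracle calls. Necessity is proved by examples in $\ell^2$ that do not depend on how the oracles break ties.

If the sets have diameter at most $D$ and one of them contains a ball of radius $r$ centred in the other, rule G converges strongly with any constant budget $m>36(D/r)^2$ (Theorem~\ref{th:slater}). The order $(D/r)^2$ cannot be lowered. For every $m\geq3$, both rules have an orbit of period five on two polytopes in $\R^4$ whose intersection contains a ball of radius $r$ with $D/r=O(\sqrt m)$ (Theorem~\ref{th:cycle}). Such cycles disappear when the line search is removed. With a single step of size $2/(k+1)$ per set, the distance between the two shadow points is $O(k^{-1/2})$ on every instance (Theorem~\ref{th:open}).

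The sufficiency of the two summability conditions rests on known ideas. For rule L it is the summable error condition of Eckstein and Bertsekas \cite{EB}. For rule G it comes from the basic inequality of \cite{DFU}; see \cite{AG,Sv18} for related error criteria. The new points are that CondG can really commit errors that make these conditions necessary, even though it is warm-started, and the results on constant budgets. Splitting methods with one CondG step per multiplier update were studied in \cite{GPL,SMF,YFC}. On general convex sets they use vanishing dual stepsizes or growing penalties, whereas the DR iteration keeps both fixed. The rate $O(k^{-1/2})$ is already attained for \eqref{eq:problem} by a different method \cite{BPW}. Our examples use the classical zigzagging of CondG \cite{CC}. Bolte, Combettes and Pauwels \cite{BCP} showed that the iterates of CondG itself may fail to converge. This cannot happen for a projection problem, so the failures below come from the interaction of the two loops. Cycles on roots of unity were used for the heavy-ball method in \cite{GTD}.

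The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:condg} describes the truncated CondG method. Section~\ref{sec:apdr} states the truncated ApDR algorithm and proves the convergence results, and Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:open} treats the variant without line search. Final remarks are in Section~\ref{sec:concl}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
Throughout, $A$ and $B$ are as in \eqref{eq:problem}, and $D>0$ bounds their diameters. Let $C\subset\HH$ be nonempty, bounded, closed and convex. Since $C$ is weakly compact, continuous linear functions attain their maximum on it. We denote by $\PJ_C$ the projection onto $C$. The {\it gap} of $w\in C$ for the {\it target} $u\in\HH$ is
\[
\gamma_C(u,w):=\max_{z\in C}\ip{u-w}{z-w}\geq0 .
\]
From $\ip{u-\PJ_C(u)}{w-\PJ_C(u)}\leq0$ we obtain
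\begin{equation}\label{eq:dist}
\|w-\PJ_C(u)\|^2\leq\gamma_C(u,w),\qquad \|w-\PJ_C(u)\|^2\leq\|u-w\|^2-\|u-\PJ_C(u)\|^2 .
\end{equation}
The {\it DR operator} is $\DR(x):=x-\PJ_A(x)+\PJ_B(2\PJ_A(x)-x)$. It is firmly nonexpansive and fixes each point of $A\cap B$. If $\bar x\in\Fix\DR$, then $z:=\PJ_A(\bar x)$ lies in $A\cap B$, the vector $\bar x-z$ is normal to $A$ at $z$, and $z-\bar x$ is normal to $B$ at $z$; see \cite{BC}. The second assertion of the next lemma follows an argument of Svaiter \cite{Sv11}.

\begin{lemma}\label{le:opial}
Suppose that $x^k-\DR(x^k)\to0$ and that $\|x^k-\bar x\|$ converges for every $\bar x\in\Fix\DR$. Then $x^k\rightharpoonup x^*$ for some $x^*\in\Fix\DR$, and $\PJ_A(x^k)\rightharpoonup\PJ_A(x^*)$.
\end{lemma}
\begin{proof}
By the demiclosedness principle, all weak cluster points of $(x^k)$ are fixed points. Opial's lemma then gives the first assertion \cite{BC}. Put $a_k=\PJ_A(x^k)$, $b_k=\PJ_B(2a_k-x^k)$, $u_k=x^k-a_k$ and $v_k=2a_k-x^k-b_k$. These sequences are bounded and $u_k+v_k=a_k-b_k\to0$, so $\ip{u_k}{a_k}+\ip{v_k}{b_k}\to0$. Let $z$ be a weak cluster point of $(a_k)$. Then $z\in A\cap B$, and along the same subsequence $u_k\rightharpoonup x^*-z$ and $v_k\rightharpoonup z-x^*$. For $p\in A$, passing to the limit in $\ip{u_k}{p-a_k}+\ip{v_k}{z-b_k}\leq0$ gives $\ip{x^*-z}{p-z}\leq0$. Hence $z=\PJ_A(x^*)$.
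\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Truncated conditional gradient method}\label{sec:condg}
In this section we state the inner method and its basic estimates. It is the subroutine of \cite{DFU}, with the error test replaced by a step count.

\begin{algo}[{\bf CondG$_C(u,y,m)$}]\label{alg:condg}\mbox{}
\begin{enumerate}
\item Take $u\in\HH$, $y\in C$ and an integer $m\geq1$. Set $w_0=y$.
\item For $i=0,\dots,m-1$, use the LO oracle to find $z_i\in\arg\max_{z\in C}\ip{u-w_i}{z}$, and set
\[
w_{i+1}=w_i+\alpha_i(z_i-w_i),\qquad \alpha_i=\min\Big\{1,\frac{\gamma_C(u,w_i)}{\|z_i-w_i\|^2}\Big\},
\]
with $\alpha_i=0$ if the gap is zero.
\item {\bf Rule L:} return $w_m$. {\bf Rule G:} return the first of $w_1,\dots,w_m$ that minimises $\gamma_C(u,\cdot)$.
\end{enumerate}
\end{algo}
Rule G needs one more oracle call, to evaluate the gap of $w_m$. We call $u-w_i$ the {\it residual} of the call at $w_i$. The following estimates are standard, see \cite{Jaggi}; we include the proof to fix the constants.

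\begin{proposition}\label{pr:condg}
Let $C$ have diameter at most $D$, and let $y^+$ be the output of Algorithm~\ref{alg:condg}.
\begin{enumerate}
\item[(i)] Under both rules, $\|u-y^+\|\leq\|u-y\|$ and $\|y^+-\PJ_C(u)\|\leq2D/\sqrt m$.
\item[(ii)] Under rule G, $\gamma_C(u,y^+)\leq4D^2/m$.
\item[(iii)] Under rule G, if $m\geq4$, then $\gamma_C(u,y^+)\leq D\|u-y\|/\sqrt m$.
\end{enumerate}
\end{proposition}
\begin{proof}
Continue the iteration for one more step. Put $\gamma_i=\gamma_C(u,w_i)$ and $\delta_i=\frac12\|u-w_i\|^2-\frac12\|u-\PJ_C(u)\|^2$. Convexity gives $\delta_i\leq\gamma_i$, and the line search gives
\begin{equation}\label{eq:descent}
\delta_{i+1}\leq\delta_i-\alpha\gamma_i+\alpha^2D^2/2,\qquad\forall\,\alpha\in[0,1].
\end{equation}
So $(\delta_i)$ is nonincreasing. Induction with $\alpha=2/(i+2)$ gives $\delta_i\leq2D^2/(i+2)$ for $i\geq1$.

Let $\gamma=\min_{1\leq i\leq m}\gamma_i$. By \eqref{eq:descent}, each of the steps $i=1,\dots,m$ lowers $\delta_i$ by at least $\frac12\min\{\gamma,\gamma^2/D^2\}$. Summing from $\lceil m/2\rceil$ to $m$ yields
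\[
\min\{\gamma/D^2,\gamma^2/D^4\}\leq\frac{16}{(m+1)(m+4)},
\]
which implies (ii). Item (i) now follows from \eqref{eq:dist}. If $m\geq4$, then $\gamma\leq D^2$, and summing from $1$ to $m$ gives $m\gamma^2/D^2\leq2\delta_1\leq\|u-y\|^2$. This is (iii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Truncated approximate Douglas-Rachford algorithm}\label{sec:apdr}
We now state the algorithm and give sufficient conditions for its convergence.

\begin{algo}[{\bf Truncated ApDR algorithm}]\label{alg:apdr}\mbox{}
\begin{enumerate}
\item Take a budget $(m_k)_{k\geq1}$, one of the rules L and G, and $y_A^0\in A$, $y_B^0\in B$, $x^1\in\HH$.
\item For $k=1,2,\dots$, compute
\begin{gather*}
y_A^k={\rm CondG}_A(x^k,y_A^{k-1},m_k),\qquad y_B^k={\rm CondG}_B(2y_A^k-x^k,y_B^{k-1},m_k),\\
x^{k+1}=x^k+y_B^k-y_A^k .
\end{gather*}
\end{enumerate}
\end{algo}
We call $(x^k)$ the {\it main sequence}, and $y_A^k$, $y_B^k$ the {\it shadow points}. We write
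\[
u_k:=x^k-y_A^k,\qquad v_k:=2y_A^k-x^k-y_B^k,\qquad d_k:=y_A^k-y_B^k=u_k+v_k,
\]
and $\gamma_A^k:=\gamma_A(x^k,y_A^k)$, $\gamma_B^k:=\gamma_B(2y_A^k-x^k,y_B^k)$. Note that $x^{k+1}=x^k-d_k=y_B^k+u_k$. Hence, for all $z,n\in\HH$,
\begin{equation}\label{eq:identity}
\|x^{k+1}-z-n\|^2=\|x^k-z-n\|^2-\|d_k\|^2+2\ip{u_k-n}{z-y_A^k}+2\ip{v_k+n}{z-y_B^k},
\end{equation}
because the two inner products add up to $-\ip{d_k}{x^{k+1}-z-n}$.

\begin{theorem}\label{th:suff}
Assume that rule L is used and $\sum m_k^{-1/2}<\infty$, or that rule G is used and $\sum m_k^{-1}<\infty$. Then $(x^k)$ converges weakly to some $x^*\in\Fix\DR$. Moreover, $\|y_A^k-y_B^k\|\to0$, and $(y_A^k)$ converges weakly to $\PJ_A(x^*)\in A\cap B$.
\end{theorem}
\begin{proof}
Proposition~\ref{pr:condg}(i) and the nonexpansiveness of $\PJ_B$ give
\begin{equation}\label{eq:err}
\|y_A^k-\PJ_A(x^k)\|\leq2D/\sqrt{m_k},\qquad\|x^{k+1}-\DR(x^k)\|\leq8D/\sqrt{m_k}.
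\end{equation}
Since $m_k\to\infty$, it suffices to check the hypotheses of Lemma~\ref{le:opial}. Let $\bar x\in\Fix\DR$.

Under rule L, $\|x^{k+1}-\bar x\|\leq\|x^k-\bar x\|+8D/\sqrt{m_k}$, so $\|x^k-\bar x\|$ converges. By \eqref{eq:err}, $\|\DR(x^k)-\bar x\|$ has the same limit. Firm nonexpansiveness then gives $x^k-\DR(x^k)\to0$.

Under rule G, apply \eqref{eq:identity} with $z=\PJ_A(\bar x)$ and $n=\bar x-z$. The inner products are at most $\gamma_A^k$ and $\gamma_B^k$, so Proposition~\ref{pr:condg}(ii) yields
\[
\|x^{k+1}-\bar x\|^2\leq\|x^k-\bar x\|^2-\|d_k\|^2+16D^2/m_k .
\]
Thus $\|x^k-\bar x\|$ converges and $d_k\to0$. By \eqref{eq:err}, $x^k-\DR(x^k)\to0$.
\end{proof}

Under a Slater condition the budget need not grow. The reason is that the gaps can then be absorbed by a term of first order in $\|u_k\|$ or $\|v_k\|$.

\begin{theorem}\label{th:slater}
Assume that one of the sets $A$, $B$ contains the closed ball of radius $r>0$ centred at a point $z\in A\cap B$. Let rule G be used with $m_k\geq m>36(D/r)^2$ for all $k$. Then $\sum\|y_A^k-y_B^k\|<\infty$, and $(x^k)$, $(y_A^k)$, $(y_B^k)$ converge strongly to the same point of $A\cap B$.
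\end{theorem}
\begin{proof}
Put $\eta=D/\sqrt m<r/6$. Since $D\geq2r$, we have $m\geq4$. For $k\geq2$ the initial residuals of the two inner loops are
\[
x^k-y_A^{k-1}=-v_{k-1},\qquad 2y_A^k-x^k-y_B^{k-1}=u_{k-1}-2u_k .
\]
Therefore items (i) and (iii) of Proposition~\ref{pr:condg} give
\[
\max\{\|u_k\|,\gamma_A^k/\eta\}\leq\|v_{k-1}\|,\qquad \max\{\|v_k\|,\gamma_B^k/\eta\}\leq2\|u_k\|+\|u_{k-1}\|.
\]
Let $U_N=\sum_{k\leq N}\|u_k\|$ and $V_N=\sum_{k\leq N}\|v_k\|$. It follows that
\begin{equation}\label{eq:UV}
U_N\leq\|u_1\|+V_N,\qquad V_N\leq\|v_1\|+3U_N,\qquad\sum_{k=2}^N(\gamma_A^k+\gamma_B^k)\leq\eta(V_N+3U_N).
\end{equation}
If the ball lies in $A$, then $\ip{u_k}{z-y_A^k}\leq\gamma_A^k-r\|u_k\|$ and $\ip{v_k}{z-y_B^k}\leq\gamma_B^k$. Summing \eqref{eq:identity} with $n=0$ and using \eqref{eq:UV}, we get $rU_N\leq K+6\eta U_N$ with $K$ independent of $N$. If the ball lies in $B$, the same argument gives $rV_N\leq K+4\eta V_N$. In both cases \eqref{eq:UV} shows that $(U_N)$ and $(V_N)$ are bounded. Hence $\sum\|d_k\|<\infty$ and $(x^k)$ converges strongly. As $u_k\to0$ and $d_k\to0$, the shadow points have the same limit, which therefore lies in $A\cap B$.
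\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the thresholds}\label{sec:sharp}
In this section we show that the conditions of Theorem~\ref{th:suff} are necessary, and that the budget in Theorem~\ref{th:slater} has the right order. In both cases we first build a trajectory, and then a set $A$ whose LO oracle is forced to follow it.

\subsection{Nondecreasing budgets}
We work in $\HH=\R\times\ell^2$, which is isometric to $\ell^2$, and put $z^{\nu}=(\nu,0)$ for $\nu=\pm1$. For a target $u=(\sigma,\xi)$ and a point $w=(s,y)$ we write
\[
G(y):=\ip{y-\xi}{y}.
\]
The trajectory is made of two kinds of moves. A {\it zigzag step} is an exact line search from $w$ towards $z^\nu$, where $\nu=\sign(\sigma-s)$. The next lemma shows that such steps make little progress.

\begin{lemma}\label{le:zigzag}
Assume that $|\sigma|\leq1/2$, $0<|s-\sigma|\leq10^{-2}$, $y\neq0$, $\ip{\xi}{y}\leq0$ and $G(y)\leq10^{-3}$. A zigzag step leads to $w'=(s',y')$, where $y'=(1-\alpha)y$ with $0<\alpha\leq3|s-\sigma|+5G(y)$, and
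\begin{gather}
(1-\alpha)^2G(y)\leq G(y')<G(y),\qquad 0<\nu(s'-\sigma)=\frac{G(y')}{1-\nu s'}\leq3G(y'),\label{eq:zig}\\
\ip{u-w'}{z^{-\nu}-w'}=2|s'-\sigma|.\label{eq:ziggap}
\end{gather}
Consequently the step can be repeated indefinitely, the signs $\nu$ alternate, and each step after the first increases $1/G$ by at most $30$.
\end{lemma}
\begin{proof}
We have $1-\nu s\geq0.49$ and
\[
\alpha=\frac{|s-\sigma|(1-\nu s)+G(y)}{(1-\nu s)^2+\|y\|^2}\leq3|s-\sigma|+5G(y)<0.1 .
\]
The bounds on $G(y')$ follow from $\ip{\xi}{y}\leq0$. Since $0<\alpha<1$, we have $\ip{u-w'}{z^\nu-w'}=0$, that is, $\nu(s'-\sigma)(1-\nu s')=G(y')$. As $1-\nu s'=(1-\alpha)(1-\nu s)>1/3$, we obtain \eqref{eq:zig}. The same orthogonality gives \eqref{eq:ziggap}. In all later steps $\alpha\leq14G$, and $(1-14G)^{-2}\leq1+30G$ for $G\leq10^{-3}$.
\end{proof}

A {\it jump} with parameters $\beta\in[0,1)$ and $h\in\R$ goes from $w=(s,y)$ to
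\[
w'=(s+h,y'),\qquad y'=\beta y+\rho e .
\]
Here $e$ is a canonical basis vector of $\ell^2$ that has not been used before, and $\rho>0$ is given by
\begin{equation}\label{eq:rho}
\rho^2=(1-\beta)\big(\beta\|y\|^2-\ip{\xi}{y}\big)-h(h+s-\sigma).
\end{equation}
Equation \eqref{eq:rho} says that $\ip{u-w'}{w'-w}=0$. Hence, for every $\lambda\in(0,1)$, the jump is the exact line search from $w$ towards the {\it atom}
\begin{equation}\label{eq:atom}
q=(q_s,q_y):=w+\frac{1+\lambda}{1-\beta}(w'-w)=\Big(s+\frac{1+\lambda}{1-\beta}\,h,\ -\lambda y+\frac{1+\lambda}{1-\beta}\,\rho e\Big).
\end{equation}
The parameter $\lambda$ does not affect the jump. We will use it to decide when the oracle selects $q$.

\begin{theorem}\label{th:nec}
Let $(m_k)$ be nondecreasing with $m_1\geq3$, and fix one of the rules. There are bounded closed convex sets $A,B\subset\R\times\ell^2$ with $A\cap B\neq\varnothing$, and starting points, such that every run of Algorithm~\ref{alg:apdr} has the following property.
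\begin{enumerate}
\item[(i)] Under rule L, if $\sum m_k^{-1/2}=\infty$, neither $(x^k)$ nor $(y_A^k)$ converges weakly.
\item[(ii)] Under rule G, if $\sum m_k^{-1}=\infty$, then $\|x^k\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B=[-1,1]\times\{0\}$. On a segment, one CondG step gives the exact projection. So if $x^k=(\sigma,\xi)$ and $y_A^k=(s,y)$ with $|2s-\sigma|\leq1$, then
\begin{equation}\label{eq:outer}
y_B^k=(2s-\sigma,0),\qquad x^{k+1}=(s,\xi-y).
\end{equation}
Accordingly, iteration $k$ will start from $x^k=(\sigma_k,\xi_k)$ and $y_A^{k-1}=(\sigma_k,\zeta_k)$. Put $g_k:=-\ip{\xi_k}{\zeta_k}$. By \eqref{eq:outer}, $g_{k+1}$ is the value of $G$ at the output of iteration $k$. We set $\bar g=10^{-8}$, $\sigma_1=0.35$, $\zeta_1=-\xi_1=\sqrt{\bar g}\,e_1$ and $y_B^0=0$. We will maintain $0<g_k\leq\bar g$ and $|\sigma_k|\leq1/2$.

\medskip\noindent{\it Step 1: the inner loops.}
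Iteration $k$ begins with an {\it opening jump} from $w_0=y_A^{k-1}$, with $|h|=\sqrt{g_k}/100$. We take $\beta=1/2$ if $k$ is even and $g_k\leq\bar g/2$, and $\beta=0$ otherwise. The remaining $m_k-1$ moves are zigzag steps, with one exception. Under rule L, if the opening jump has $\beta=0$, the last move is a {\it closing jump}. It has $\beta=9/10$ and $|h|=\|y\|/100$, where $(s,y)$ is the point from which it starts. The signs of the numbers $h$ are chosen in Step 3.

If the opening jump has $\beta=0$, the second components of $w_1,\dots,w_{m_k}$ are orthogonal to $\xi_k$, and so $g_{k+1}=\|\zeta_{k+1}\|^2$. In particular $g_k=\|\zeta_k\|^2$ for even $k$. Thus \eqref{eq:rho} gives $\rho^2=(1-\beta^2)g_k-h^2>0$ for every opening jump, and after it
\[
G=(1+\beta-10^{-4})\,g_k\leq\bar g .
\]
So Lemma~\ref{le:zigzag} applies. After the first zigzag step, $G\geq0.99\,g_k$ if $\beta=0$, and $G\geq1.48\,g_k$ if $\beta=1/2$.

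Since $m_k\geq3$, a closing jump follows at least one zigzag step. At its starting point, $G=\|y\|^2$ and
\begin{equation}\label{eq:close}
|s-\sigma_k|\leq3\|y\|^2\leq|h|/2 .
\end{equation}
Hence $0.089\|y\|^2\leq\rho^2\leq0.09\|y\|^2$, and the closing jump multiplies $G$ by a factor in $[0.89,0.9]$.

Under rule G we define the output as the first of $w_1,\dots,w_{m_k}$ that minimises $\max_\nu\ip{x^k-w_i}{z^\nu-w_i}$. Step 4 will show that this quantity is the gap in $A$. At $w_1$ it is at least $0.0049\sqrt{g_k}$. At $w_i=(s_i,y_i)$ with $i\geq2$, it equals $2|s_i-\sigma_k|\leq9g_k$, by \eqref{eq:zig} and \eqref{eq:ziggap}. So the output has $i\geq2$ and minimises $|s_i-\sigma_k|$ among these points. Under both rules, $0<g_{k+1}\leq\bar g$ and $|\sigma_{k+1}-\sigma_k|\leq10^{-2}$.

\medskip\noindent{\it Step 2: a lower bound for $g_k$.}
By Step 1 and Lemma~\ref{le:zigzag},
\[
\frac1{g_{k+1}}\leq\frac{1.14}{g_k}+34m_k\quad(k\mbox{ odd}),\qquad\quad
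\frac1{g_{k+1}}\leq\frac{0.68}{g_k}+34m_k+\frac3{\bar g}\quad(k\mbox{ even}).
\]
The term $3/\bar g$ covers the even iterations with $g_k>\bar g/2$. Since $1.14\cdot0.68<0.8$ and $(m_k)$ is nondecreasing, there is $c>0$ such that
\begin{equation}\label{eq:glow}
g_{k+1}\geq c/m_k,\qquad\forall\,k\geq1 .
\end{equation}

\medskip\noindent{\it Step 3: the signs.}
Zigzag steps alternate, and the first has $\nu=-\sign h$. So the sign of the opening jump lets us choose the direction of the last zigzag step.

Consider rule G. If $\sigma_k\geq1/4$, we direct the last step towards $z^{-1}$. By \eqref{eq:zig}, a point $w_i$ produced by a step towards $z^{1}$ then satisfies
\[
|s_i-\sigma_k|>G(y_i)>G(y_{m_k})>|s_{m_k}-\sigma_k| ,
\]
so it is not returned. Hence $\sigma_{k+1}<\sigma_k$. If $\sigma_k\leq-1/4$ we proceed symmetrically, and otherwise the sign is arbitrary. This keeps $|\sigma_k|\leq1/2$. Since $\xi_{k+1}=\xi_k-\zeta_{k+1}$ and $\ip{\xi_k}{\zeta_{k+1}}\leq0$, we have $\|\xi_{k+1}\|^2\geq\|\xi_k\|^2+g_{k+1}$. By \eqref{eq:glow}, the trajectory has property (ii).

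Consider rule L. We increase $\sigma_k$ until it exceeds $0.4$, then decrease it until it falls below $0.3$, and so on. In an iteration without a closing jump, we send the last zigzag step in the desired direction; by \eqref{eq:zig} this moves $\sigma_k$ in that direction. In an i\-ter\-a\-tion with a closing jump, we send the last zigzag step towards $z^{-1}$ and give the closing jump the desired sign. By \eqref{eq:close}, $\sigma_k$ then moves in the desired direction by at least $\sqrt{g_{k+1}}/200$. Every odd iteration has a closing jump. If $\sum m_k^{-1/2}=\infty$, monotonicity shows that the sum over odd $k$ also diverges. By \eqref{eq:glow}, $\sigma_k$ then crosses $[0.3,0.4]$ infinitely often, and the trajectory has property (i).

\medskip\noindent{\it Step 4: the set $A$.}
Let $A$ be the closed convex hull of $z^{1}$, $z^{-1}$, $y_A^0$ and the atoms \eqref{eq:atom} of all jumps, whose parameters $\lambda$ we now choose. For any choice, $|q_s|\leq3/4$ and $\|q_y\|\leq1$. Thus $A$ is bounded and contains $B$.

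Each oracle call along the trajectory has a residual $r=(r_s,r_y)$ and an intended answer $p$. At a jump, $p$ is its atom. At any other call, including the extra call of rule G, we have $r_s\neq0$ and $p=z^{\sign r_s}$. We must make $p$ the unique maximiser of $\ip{r}{\cdot}$ on $A$. We will ensure that $\ip{r}{p}>|r_s|$ at every jump. Then at every call $p$ beats each endpoint $z^\nu\neq p$, and
\begin{equation}\label{eq:margin}
\ip{r}{p}>\tfrac34|r_s|\geq\ip{r}{q}\qquad\mbox{whenever } |q_s|\leq\tfrac34\mbox{ and }\ip{r_y}{q_y}\leq0 .
\end{equation}
This covers $q=y_A^0$, since all coordinates of $r_y$ are nonpositive.

We need one observation. Suppose a jump in iteration $k$ arrives at second component $y'$. Every later move multiplies the second component by a nonnegative number and may add a new basis vector. Within iteration $k$ these numbers are positive. By \eqref{eq:outer}, all calls after the jump therefore have
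\begin{equation}\label{eq:later}
r_y=\xi_k-\theta y'+(\mbox{a combination of basis vectors introduced later}),\qquad\theta\geq\theta_0,
\end{equation}
where $\theta_0>0$ depends only on the jump.

{\it Closing jumps.} Fix an iteration $k$ with a closing jump. Write $m=m_k$, $w_i=(s_i,y_i)$ and $l_i=\|y_i\|$. For $2\leq i\leq m-1$, let $\nu_i$ be the sign of the step that produced $w_i$, so that $\nu_{m-1}=-1$. All $s_i$ and $q_s$ lie in $(0,3/4)$. By \eqref{eq:zig} and \eqref{eq:atom}, the residual at such a point $w_i$ satisfies
\begin{equation}\label{eq:trigger}
\ip{r}{q-z^{-\nu_i}}=l_i\,(\lambda l_{m-1}-R_i),\qquad R_i:=l_i\,\frac{1+\nu_iq_s}{1-\nu_is_i}.
\end{equation}
We claim that $R_i>R_{m-1}$ for $2\leq i<m-1$. If $\nu_i=1$, then $R_i>l_i>l_{m-1}>R_{m-1}$. If $\nu_i=-1$, the claim holds because $l/(1+s)$ is unchanged by a step towards $z^{-1}$ and is decreased by a step towards $z^{1}$.

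The function $\lambda\mapsto\lambda l_{m-1}-R_{m-1}$ is affine, negative at $0$ and positive at $1$. Choose $\lambda$ slightly above its zero. Then \eqref{eq:trigger} is positive for $i=m-1$, which gives $\ip{r}{q}>|r_s|$ at the jump, and negative for $2\leq i<m-1$. At $w_1$ we have $\ip{r_y}{q_y}\leq g_k<|r_s|/4$, so $q$ loses there too. At $w_0$ and at all earlier calls, $\ip{r_y}{q_y}=0$. Finally, $\ip{\xi_k}{q_y}=0$ and
\[
\ip{y'}{q_y}\geq\big(0.89(1+\lambda)-0.9\lambda\big)\,l_{m-1}^2>0 .
\]
So \eqref{eq:later} gives $\ip{r_y}{q_y}<0$ at all later calls.

{\it Opening jumps.} We choose their parameters in the order of $k$. At the jump itself, $r_s=0$ and $\ip{r}{q}=\lambda(g_k+\|\zeta_k\|^2)>0$, as required. At later calls, \eqref{eq:later} gives $\ip{r_y}{q_y}=\lambda g_k-\theta\ip{y'}{q_y}$. As $\lambda\to0$, we have $\ip{y'}{q_y}\to\rho^2/(1-\beta)>0$. So for small $\lambda$, $\ip{r_y}{q_y}<0$ at all later calls. There are finitely many earlier calls, and their intended answers are already fixed. At each of them $\ip{r_y}{q_y}=-\lambda\ip{r_y}{\zeta_k}$ tends to zero with $\lambda$. By the strict inequality in \eqref{eq:margin}, $q$ loses at all these calls if $\lambda$ is small enough.

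At any fixed call, $\ip{r_y}{q_y}=0$ for all but finitely many atoms, because every odd iteration opens with $\beta=0$. Together with \eqref{eq:margin}, this shows that $p$ beats all other generators of $A$ by a fixed positive margin. Since $A$ is bounded, $p$ is the unique maximiser on $A$. By induction, every run of Algorithm~\ref{alg:apdr} follows the constructed trajectory, and the proof is complete.
\end{proof}

Theorems~\ref{th:suff} and~\ref{th:nec} together give our main result.

\begin{corollary}\label{cr:main}
Let $(m_k)$ be nondecreasing with $m_1\geq3$. The main sequence of Algorithm~\ref{alg:apdr} converges weakly, for every Hilbert space, every instance of \eqref{eq:problem} and all starting points, if and only if $\sum m_k^{-1/2}<\infty$ under rule L, and if and only if $\sum m_k^{-1}<\infty$ under rule G.
\end{corollary}

\begin{remark}
Let $N_k=m_1+\dots+m_k$. For a nondecreasing budget, the first condition forces $N_k/k^3\to\infty$ and the second forces $N_k/k^2\to\infty$. The exponents $3$ and $2$ are attained up to logarithmic factors. In particular, the budget $m_k=k^2+2$ always converges under rule G but may fail under rule L.
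\end{remark}

\subsection{Constant budgets}
For $m_k\equiv1$, a cycle already occurs in the plane. Take $A=\conv\{\pm(3,2),\pm(-2,3)\}$, $B=\{0\}$, $y_A^0=(0,-1)$ and $x^1=(\frac12,\frac12)$. The oracle returns $(3,2)$ and the stepsize is $1/3$. So $y_A^1=(1,0)$ and $x^2=(-\frac12,\frac12)$, which is the initial state rotated by a right angle. For larger budgets we combine such a rotation with a segment along which CondG spends its other steps.

\begin{theorem}\label{th:cycle}
There is an absolute constant $K$ with the following property. For every $m\geq3$ there are polytopes $A,B\subset\R^4$ of diameter at most $D$, whose intersection contains a ball of radius $r$ with $D/r\leq K\sqrt m$, and starting points from which Algorithm~\ref{alg:apdr} with $m_k\equiv m$ has period five under both rules. Every linear subproblem on this orbit has a unique solution, and $\|y_A^k-y_B^k\|$ is a positive constant.
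\end{theorem}
\begin{proof}
Let $\tau>0$ be a small number that will be fixed independently of $m$. All constants in $O(\cdot)$ are absolute. We write $a\approx b$ for $a=(1+O(\tau))b$, and $a\asymp b$ if $a/b$ lies between two positive absolute constants.

\medskip\noindent{\it Step 1: a planar zigzag.}
Put $s_0=\tau/m$ and $l_0=\sqrt{s_0(1-s_0)}$. In $\R^2$, with target $0$, start at $(s_0,l_0)$ and make $m-1$ exact line searches, alternately towards $(-1,0)$ and $(1,0)$. By induction, the points $(s_j,l_j)$ and the stepsizes satisfy
\[
s_j^2+l_j^2=|s_j|,\qquad\alpha_j=\frac{2|s_j|}{1+3|s_j|},\qquad s_{j+1}=-s_j\,\frac{1-|s_j|}{1+3|s_j|}.
\]
At $w=(s_j,l_j)$, the quantity $\ip{-w}{z-w}$ equals $2|s_j|$ at the next endpoint $z$ and $0$ at the other. The numbers $|s_j|$ decrease strictly, $|s_j|\approx s_0$ and $\alpha_j\approx2s_0$. Write $s_*=s_{m-1}$, $l_*=l_{m-1}$ and $\mu=l_*/l_0$. Then $1-\mu\approx2(m-1)s_0\asymp\tau$. Distinguishing even and odd $m$, we find
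\begin{equation}\label{eq:E}
E:=s_0(s_0-s_*)+(1-\mu)l_0^2\approx4\lfloor m/2\rfloor\,s_0^2\asymp\tau s_0 .
\end{equation}

\medskip\noindent{\it Step 2: the orbit and the set $A$.}
Let $\varphi=2\pi/5$, $\omega=e^{{\rm i}\varphi}$ and $c=\cos\varphi=0.309\ldots$. Define $\rho,t,\Lambda>0$ by
\[
\rho^2=\frac{E}{1-(1-c)/\mu}\approx\frac Ec,\qquad t^2=l_*^2-\rho^2\approx s_0,\qquad\Lambda=\frac{7s_0}{4\rho^2}\asymp\frac1\tau .
\]
Identify $\R^4$ with $\mathbb C\times\R\times\R$, and let $Q$ multiply the first component by $\omega$. Embed the plane of Step 1 isometrically by $(s,l)\mapsto(l\rho/l_*,\,s,\,lt/l_*)$. Let $w_{j+1}$ be the image of $(s_j,l_j)$, and let $z^{\pm}=(0,\pm1,0)$. Thus $w_m=(\rho,s_*,t)$. Set
\[
w_0=Q^{-1}w_m,\qquad x=\Big(\frac{\rho}{1-\omega},\,0,\,-\frac{\rho^2}{2t}\Big),\qquad\Delta=w_1-w_0,\qquad p=w_0+\Lambda\Delta,
\]
and $A=\conv\{z^+,z^-,p,Qp,\dots,Q^4p\}$. Since ${\rm Re}\,(1-\omega)^{-1}=1/2$, the vector $x$ is orthogonal to the embedded plane. Therefore
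\[
\ip{x}{\Delta}=\ip{x}{w_m-w_0}=\rho^2,\qquad\ip{w_1}{\Delta}=E+(1-c)\rho^2/\mu=\rho^2 .
\]
So $\ip{x-w_1}{\Delta}=0$. As $\Lambda>1$, the exact line search from $w_0$ towards $p$ ends at $w_1$.

\medskip\noindent{\it Step 3: the answers of the oracle.}
Put $\Gamma_{ij}=\ip{x-w_i}{Q^jp-w_i}$. Estimating the three components separately gives $\ip{x-w_i}{Q^jw_0-w_i}=O(\rho^2+s_0^2+\tau t^2)$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma_{ij}=\Lambda\ip{x-w_i}{\Delta}+\Lambda\ip{x-w_i}{Q^j\Delta-\Delta}+O(\tau s_0).
\end{equation}
The last inner product involves only first components, and that of $\Delta$ is $\rho(1-\bar\omega+O(\tau))$.

Let $1\leq i\leq m$. By \eqref{eq:E},
\[
\ip{x-w_i}{\Delta}=\ip{w_1-w_i}{\Delta}\leq4s_0^2+O(\tau\rho^2)\leq(c+O(\tau))\rho^2 .
\]
The first component of $x-w_i$ is $\rho\,(\omega/(1-\omega)+O(\tau))$, so
\[
\ip{x-w_i}{Q^j\Delta-\Delta}=\big(\cos((j-1)\varphi)-c+O(\tau)\big)\rho^2 .
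\]
Thus $\Gamma_{ij}\leq(7/4+O(\tau))s_0<2|s_{i-1}|$. At $w_i$ the oracle therefore returns the next endpoint of Step 1, and the gap is $2|s_{i-1}|$.

Now let $i=0$. We have
\[
\Gamma_{00}=\Lambda\|\Delta\|^2\geq\tfrac74(2-2c-O(\tau))s_0>2.4\,s_0,\qquad \ip{x-w_0}{z^\pm-w_0}\leq2|s_*|+\rho^2\approx2s_0 .
\]
Moreover, $\ip{x-w_0}{Q^j\Delta-\Delta}=(f_j-f_0+O(\tau))\rho^2$, where $f_j=2\cos(j\varphi)-\cos((j+1)\varphi)$. Here $f_0>1.69$ and $f_j<1.43$ for $j=1,\dots,4$. By \eqref{eq:Gamma}, the oracle returns $p$ at $w_0$.

Thus CondG with target $x$, started at $w_0$, generates $w_1,\dots,w_m$. The gaps decrease, so both rules return $w_m=Qw_0$.

\medskip\noindent{\it Step 4: the set $B$.}
Let $e_1,\dots,e_4$ be the canonical basis of $\R^4$. Put $b=(0,s_*,t)$ and
\[
B=b+\conv\{0,\,-e_4\pm e_1,\,-e_4\pm e_2,\,-e_4\pm e_3\}.
\]
Each vector $Q^j(2w_m-x-b)$ has last coordinate at least $t$, and its other coordinates are $O(\sqrt\tau\,t)$. Hence $b$ is the unique maximiser on $B$ of the corresponding linear function, and CondG started at $b$ does not move. Also $x+b-w_m=Qx$. Since $QA=A$ and $Qb=b$, the starting points $x^1=x$, $y_A^0=w_0$, $y_B^0=b$ give
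\[
x^k=Q^{k-1}x,\qquad y_A^k=Q^kw_0,\qquad y_B^k=b,\qquad\|y_A^k-y_B^k\|=\rho .
\]

\medskip\noindent{\it Step 5: feasibility of $w_0$ and the inscribed ball.}
By construction,
\begin{equation}\label{eq:comb}
Qw_0=\mu(1-\Lambda^{-1})w_0+\mu\Lambda^{-1}p+c_+z^++c_-z^-
\end{equation}
is a convex combination. Applying it five times and using $Q^5w_0=w_0$ shows that $w_0\in A$, as required of a starting point. Since $m\geq3$, each endpoint is used at least $m/4$ times in Step 1. So $c_+\asymp c_-\asymp\tau\asymp\mu\Lambda^{-1}$.

Average \eqref{eq:comb} over the powers of $Q$. The average of the points $Q^jw_0$ is $b$. Hence $b$ is a convex combination of the seven generators of $A$ whose weights are all at least an absolute constant $c_1>0$. It follows that $b+c_1(A-A)\subset A$.

The first component of $p$ has modulus $\asymp s_0/\rho\asymp m^{-1/2}$, which exceeds $t$. The second has modulus at most $s_0+2\Lambda s_0<1$. The third is at least $t$ and is $O(t)$. So $A$ and $B$ have diameter $O(1)$. The symmetric convex set $A-A$ contains $\pm e_3$, $\pm te_4/2$ and the disc of radius $t/2$ in $\mathbb C\times\{0\}\times\{0\}$. It therefore contains a ball of radius $t/4$, and $A$ contains a ball of radius $c_1t/4$ centred at $b$. Since $B-b$ is a fixed polytope with nonempty interior that contains $0$, the set $A\cap B$ contains a ball of radius $r\asymp t\approx\sqrt{\tau/m}$. Fixing $\tau$ concludes the proof.
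\end{proof}

\begin{remark}
By Theorems~\ref{th:slater} and~\ref{th:cycle}, the least constant budget $m\geq3$ for which rule G converges on all instances with $D/r\leq\kappa$ is of order $\kappa^2$ as $\kappa\to\infty$. This holds in $\R^4$ and also when all Hilbert spaces are allowed. In our examples the points $y_B^k$ happen to lie in $A$, but the algorithm does not certify this. In Theorem~\ref{th:cycle} the stopping test $\|y_A^k-y_B^k\|\leq\varepsilon$ is never met for small $\varepsilon$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A single step without line search}\label{sec:open}
In this section we keep the DR targets and the update of $x^k$, but take one step of prescribed size $\alpha_k=2/(k+1)$ in each set:
\begin{equation}\label{eq:open}
\begin{aligned}
r_k&=x^k-y_A^{k-1},& p_k&\in\arg\max_{p\in A}\ip{r_k}{p},& y_A^k&=(1-\alpha_k)y_A^{k-1}+\alpha_kp_k,\\
r_k'&=2y_A^k-x^k-y_B^{k-1},& q_k&\in\arg\max_{q\in B}\ip{r_k'}{q},& y_B^k&=(1-\alpha_k)y_B^{k-1}+\alpha_kq_k,
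\end{aligned}
\end{equation}
followed by $x^{k+1}=x^k+y_B^k-y_A^k$. The proof below uses the double averaging idea of Nesterov and Shikhman \cite{NS}.

\begin{theorem}\label{th:open}
For every $z\in A\cap B$ and every $k\geq1$, iteration \eqref{eq:open} satisfies
\[
\|y_A^k-y_B^k\|\leq\frac{16D}{\sqrt k}+\frac{2\|x^1-z\|}{k}.
\]
\end{theorem}
\begin{proof}
After a translation, $z=0$. Then all points of $A\cup B$ have norm at most $D$, and $h_k:=\ip{r_k}{p_k}+\ip{r_k'}{q_k}\geq0$. Terms with the factor $k-1$ are understood to be zero when $k=1$. Put
\[
Y_k:=kx^k-(k-1)x^{k-1}=x^k-(k-1)d_{k-1}.
\]
From $(k+1)d_k=(k-1)d_{k-1}+2(p_k-q_k)$ we obtain $Y_{k+1}=Y_k-2(p_k-q_k)$.

The optimality of $p_{k-1}$ and $q_{k-1}$ gives
\[
kh_k-(k-1)h_{k-1}\leq\ip{kr_k-(k-1)r_{k-1}}{p_k}+\ip{kr_k'-(k-1)r_{k-1}'}{q_k}.
\]
For $C\in\{A,B\}$ and $j\in\{k-1,k\}$, the choice of stepsizes gives $\|ky_C^j-(k-1)y_C^{j-1}\|\leq3D$. So the first vector on the right is within $3D$ of $Y_k$, and the second is within $9D$ of $-Y_k$. Therefore
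\[
kh_k-(k-1)h_{k-1}\leq\ip{Y_k}{p_k-q_k}+12D^2 .
\]
Since $\|p_k-q_k\|\leq2D$, it follows that
\[
\|Y_{k+1}\|^2+4kh_k\leq\|Y_k\|^2+4(k-1)h_{k-1}+64D^2 .
\]
Thus $Y_1,\dots,Y_{k+1}$ have norm at most $\|x^1\|+8D\sqrt k$, and so does their average $x^{k+1}$. The result follows from $kd_k=x^{k+1}-Y_{k+1}$.
\end{proof}

\begin{remark}
The order $k^{-1/2}$ is the best possible, uniformly in the dimension, for convex combinations of a starting point and $k$ oracle answers; compare \cite{Jaggi}. Indeed, let $A$ be the unit simplex in $\R^{2k+2}$ and let $B$ be its barycentre. A convex combination of $k+1$ vertices is at distance at least $(2k+2)^{-1/2}$ from $B$. Theorem~\ref{th:open} makes no claim about the convergence of $(x^k)$ or $(y_A^k)$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
We characterised the nondecreasing budgets $m_k\geq3$ for which the ApDR algorithm converges on all consistent bounded instances in Hilbert space. The answer depends on which inner point is returned, and the point with the smallest gap needs only the square root of the budget that the last point needs. Under a Slater condition, the smallest-gap rule works with a constant budget of order $(D/r)^2$, and with no smaller order. Without line search, one oracle call per set makes the distance between the shadow points vanish at the optimal dimension-free rate. Our counterexamples for growing budgets are infinite dimensional, and we do not know whether the two summability conditions remain necessary in a fixed $\R^n$. We also do not know whether Theorem~\ref{th:slater} holds for rule L.

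\end{document}
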